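# How Many Coordinates Does Private Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner that is told the best $k$ coordinates of a convex model reaches excess empirical risk about $\sqrt k/(N\varepsilon)$ on $N$ records. We ask how many coordinates are needed to do as well when they must be found in the private data. For convex, $1$-Lipschitz, $\beta$-smooth losses, we prove that the minimax $(\varepsilon,\delta)$-private excess risk of an $m$-sparse model over the best $k$-sparse model is, up to logarithmic factors,

$$
\min\Big\{1,\frac{\sqrt k}{N\varepsilon}\Big\}+\min\Big\{1,\beta\sqrt{\tfrac km}\Big\}\cdot\min\Big\{\frac{k}{N\varepsilon},\sqrt{\tfrac km}\Big\}.
$$

This holds for every $\beta\in(0,\infty]$ and every $m$ from $k$ up to a constant fraction of the dimension. For unit smoothness and $N\varepsilon\ge k^{3/2}$, about $k^2$ coordinates are therefore necessary and sufficient. Without smoothness the number is $(N\varepsilon)^2$. The second term is a cost of selection alone: it persists when only the mask is private and the weights are fitted without privacy. For large $N$, the same law holds for low-rank updates.

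## 1 Introduction

Private convex optimization in dimension $d$ costs about $\sqrt d/(N\varepsilon)$ in excess risk [1]. Many methods try to avoid this cost by training only a small set of coordinates. When public data is unavailable, that set has to be chosen privately too.

Zhang and Xie [2] ask when this strategy works. Their method, TP-TopK, ranks coordinates during a private warm-up and then trains the top $k$. Given the mask, the noise term in their convergence bound scales with $k$ in place of $d$. The quality of the mask enters through a coefficient that cannot be evaluated before training, and their ranking guarantee holds the gradient fixed. The total cost of finding the coordinates and training them is left open.

We determine this cost for convex losses. The key is to separate the size $k$ of the model we compete with from the number $m$ of coordinates we may change. Without privacy, $m=k$ is enough by definition. With privacy, spare coordinates let the learner average several candidate models and avoid committing to one.

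We make three contributions.

- **An algorithm.** Mix-TopK averages $m/k$ privately selected $k$-sparse models. Up to logarithms, its excess risk is $(\sqrt k+\beta k^{3/2}/\sqrt m)/(N\varepsilon)$. There is no sparsification error that persists as $N\to\infty$.
- **A lower bound for every private mask.** It applies to any selection rule, even when a $k$-sparse model fits every record perfectly and training on the mask is exact and non-private.
- **The minimax trade-off.** The upper and lower bounds match, up to logarithms, in $k$, $m$, $\beta$, $N$ and $\varepsilon$ (Theorem 7.1). The same proof covers rank budgets for $p\times p$ matrices when $N$ is large.

## 2 Related Work

**Private convex optimization.** Bassily, Smith and Thakurta [1] found the rate on the Euclidean ball. The closest earlier work is by Talwar, Thakurta and Zhang [3], who replace $\sqrt d$ by a Gaussian width. On an $\ell_1$ relaxation, this gives $\tilde O(\sqrt k/(N\varepsilon))$ with a dense output. Maurey-type sparsification [4, 5] then adds $\min\{\sqrt{k/m},\beta k/m\}$. The exponential mechanism [6] gives $\tilde O(k/(N\varepsilon))$ with $m=k$. These tools account for three of the four branches of our second term. The branch $\beta k^{3/2}/(\sqrt m\,N\varepsilon)$ and the matching lower bound across budgets $m$ are, to our knowledge, new.

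**Sparse and low-rank private training.** Masks and low-rank parametrizations are used in [2, 7, 8, 9]. Minimax rates for private sparse regression and support recovery are known under conditions on the design [10, 11]. Ghazi et al. [12] assume that each per-example gradient is sparse. We make neither kind of assumption.

**Techniques.** Our algorithm builds on relaxed greedy approximation [5], the perturbed-leader argument [13], and anytime online-to-batch conversion [14], which has a private version [15]. Competing with the best single model through a short mixture is familiar from aggregation [16]. Our lower bound extends the Beta-prior fingerprinting argument of Steinke and Ullman [17] to lists in which most entries may be useless. It encodes exponentially many candidates in a convex loss, as Feldman [18] does, and uses a matrix version of the expander argument of Berinde et al. [19].

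## 3 Our Method

### 3.1 Problem Setting

We identify each record with its loss. A dataset is $D=(\ell_1,\dots,\ell_N)$, and $L_D=\frac1N\sum_i\ell_i$. Each $\ell_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz in the Euclidean norm $\|\cdot\|$, with a $\beta$-Lipschitz gradient. The value $\beta=\infty$ means that no smoothness is assumed. Neighboring datasets differ by replacing one record.

The parameter $\theta$ is the displacement from a fixed starting model. We consider two notions of size, each with a complexity $\Gamma$.

- **Coordinate model.** $\Theta_k$ is the set of $k$-sparse vectors in the unit ball, and $\Gamma=k$. A *mask* $A$ is a set of at most $m$ coordinates. A vector is *supported on* $A$ if it vanishes elsewhere.
- **Rank model.** $\theta$ is a $p\times p$ matrix with the Frobenius norm, so $d=p^2$. $\Theta_k$ is the set of matrices of rank at most $k$ in the unit ball, and $\Gamma=kp$. A mask is a subspace $A\subseteq\mathbb R^p$ of dimension at most $m$. A matrix is supported on $A$ if its columns lie in $A$.

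The minimax risk is

$$
\mathcal R(k,m)=\inf_{\mathcal M}\sup_D\Big\{\mathbb E\,L_D(\mathcal M(D))-\min_{\Theta_k}L_D\Big\},
$$

where $\mathcal M$ ranges over $(\varepsilon,\delta)$-differentially private (DP) algorithms with values in $\Theta_m$. We write $r=m/k$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

**Assumption 3.1 (Parameter range).** We have $0<\varepsilon\le1$, $N\varepsilon\ge1$, $0<\delta\le1/(100N)$ and $1\le k\le m$. For lower bounds only, we also require:

- $d\ge2^{18}m$ in the coordinate model;
- $p\ge2^{18}m$ and $N\varepsilon\ge p^2/\sqrt r$ in the rank model.

This assumption is in force throughout.

### 3.2 Mix-TopK

Each round selects an *atom* $v\in\Theta_k$ and moves the model a short way toward it. The resulting change in loss has a linear part and a curvature part. We protect the first with Gaussian noise and the second with the exponential mechanism.

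For $\beta<\infty$, set $T=\lfloor r\rfloor$ and

$$
W_t=\frac{t(t+1)}2,\qquad\gamma_t=\frac t{W_t},\qquad S=\Big(\sum_{t\le T}t^2\Big)^{1/2},
$$

$$
\kappa=\frac{\varepsilon}{3\sqrt{\log(1/\delta)}},\qquad\sigma=\frac{2\sqrt T}{N\kappa},\qquad\eta=\frac{N\kappa}{8\beta S}.
$$

**Algorithm 1 (Mix-TopK).** The input is $D$ and a set of atoms $\mathcal V\subseteq\Theta_k$. Start from $\theta_0=y_0=0$ and $H_0\equiv0$. For $t=1,\dots,T$:

1. *Gradient score.* Draw $\xi_t\sim\mathcal N(0,\sigma^2I)$ and set $y_t=y_{t-1}+t\,(\nabla L_D(\theta_{t-1})+\xi_t)$.
2. *Curvature score.* Set $H_t=H_{t-1}+h_t$, where
$$
h_t(v)=W_t\big[L_D(\theta_{t-1}+\gamma_t(v-\theta_{t-1}))-L_D(\theta_{t-1})-\gamma_t\langle\nabla L_D(\theta_{t-1}),v-\theta_{t-1}\rangle\big].
$$
3. *Selection.* Draw $Z_t\sim\mathcal N(0,I)$. Use the same one of the following rules in every round.
   - *Gibbs rule* ($\mathcal V$ finite): draw $v_t\in\mathcal V$ with probability proportional to $\exp(-\eta[\langle y_t+\sigma SZ_t,v\rangle+H_t(v)])$.
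   - *TopK rule* ($\mathcal V=\Theta_k$): let $v_t$ minimize $\langle y_t+\sigma SZ_t,v\rangle$.
4. *Mixing.* Set $\theta_t=(1-\gamma_t)\theta_{t-1}+\gamma_tv_t$.

Return $\theta_T$.

The output is a convex combination of $T$ atoms, so it lies in $\Theta_m$. The TopK rule keeps the $k$ entries of largest magnitude (or the top $k$ singular components), then negates and normalizes. It does not use Step 2.

## 4 Privacy Analysis

**Theorem 4.1 (Privacy).** With either rule, Algorithm 1 is $(\varepsilon,\delta)$-DP.

**Proof sketch.** Step 1 is a Gaussian mechanism. Round $t$ has weight $t$, but its step has length $O(1/t)$, so smoothness limits one record's effect on $h_t$ to $4\beta/N$. The Gibbs rule can therefore use a large $\eta$. Rényi composition combines the rounds. Appendix A has the details.

## 5 Support-Quality Analysis

We first bound the quality of every privately selected mask. Put

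$$
B=\min\Big\{\frac{\Gamma}{\log^4(2r)},\ \frac{N\varepsilon}{\sqrt r}\Big\}.
$$

**Theorem 5.1 (Cost of a private mask).** There are absolute constants $c,C_0>0$ such that the following holds whenever $B\ge C_0$. For every $(\varepsilon,\delta)$-DP algorithm that outputs a mask $A$, there is a dataset $D$ of nonnegative losses, all vanishing at a common point of $\Theta_k$, such that with probability at least $1/2$,

$$
\inf_{\theta\text{ supported on }A}L_D(\theta)\ \ge\ c\,\min\Big\{1,\frac\beta{\sqrt r}\Big\}\frac B{N\varepsilon}.
$$

The infimum carries no privacy or norm constraint.

**From masks to lists.** We construct exponentially many atoms such that any mask substantially covers only $O(r)$ of them. A mask thus determines a short list. Each record rejects some atoms, and its loss grows with the distance to the convex hull of the others. A mixture of $t$ listed atoms can have small loss only if many of them are rarely rejected. The next proposition says that such lists are hard to find privately.

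Call $X\in\{0,1\}^{n\times M}$ a *$b$-Beta matrix* if its columns are independent and column $j$ consists of i.i.d. Bernoulli$(\pi_j)$ entries, given $\pi_j\sim\mathrm{Beta}(b,b)$. Call a column *light* if its sum is at most $n/32$.

**Proposition 5.2 (Private lists contain few light columns).** Let $n\ge b\ge1$ and $t\ge1$, and let $X$ be a $b$-Beta matrix with $n$ rows. Let $J\subseteq[M]$, with $|J|\le K$, be the output of an algorithm that is $(1,\delta')$-DP in the rows of $X$. Then $J$ contains more than $t/16$ light columns with probability at most

$$
\frac{68\,n}{b\sqrt t}\,\mathbf 1[n>b]+\frac{119\,n\delta'}b+340Ke^{-b/1536}.
$$

**Why several scales are needed.** The learner may mix any number $t\lesssim r$ of atoms. Our dataset therefore has one group of about $b\sqrt t/\varepsilon$ records for each dyadic $t$, ignoring logarithms. A mixture of $t$ atoms lies at average distance about $1/\sqrt t$ from the hulls of its own group. The total distance is then about $b/\varepsilon$ for every $t$.

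We also need the cost of training on a known mask. This bound is essentially that of [1]. We include a proof to cover our range of $\delta$.

**Proposition 5.3 (Cost of a known mask).** $\mathcal R(k,m)\ge c\min\{1,\sqrt\Gamma/(N\varepsilon)\}$.

All three results are proved in Appendix B.

## 6 Convergence Analysis

Let $\operatorname{gw}(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\langle Z,v\rangle$, with $Z\sim\mathcal N(0,I)$, be the Gaussian width.

**Theorem 6.1 (Excess risk of Mix-TopK).** We have

$$
\mathbb E\,L_D(\theta_T)-\min_{\mathcal V}L_D\le\frac{5\operatorname{gw}(\mathcal V)}{N\kappa}+E,
$$

where $E$ is as follows.

(a) With the Gibbs rule, $E=\dfrac{10\,\beta\log|\mathcal V|}{N\kappa\sqrt T}$.

(b) With the TopK rule, $E=8\beta/(T+1)$.

(c) For arbitrary convex $1$-Lipschitz losses, run the TopK rule on their Moreau envelopes of smoothness $\sqrt{T+1}/4$. Then $E=4/\sqrt{T+1}$.

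The proof is in Appendix C.

**No sparsification floor.** Bound (a) tends to zero as $N$ grows with $T$ fixed. The comparator is itself an atom, so convexity already accounts for its curvature score. The Gibbs rule only has to match that score.

**Dense noise is cheap.** Step 1 adds noise to all $d$ coordinates, yet the error depends on the noise only through the Gaussian width. Selecting from cumulative scores keeps this term from growing with $T$.

## 7 The Minimax Trade-Off

**Theorem 7.1 (Main theorem).** In both models, for every $\beta\in(0,\infty]$, let

$$
\Delta=\min\Big\{1,\frac{\sqrt\Gamma}{N\varepsilon}\Big\}+\min\Big\{1,\frac\beta{\sqrt r}\Big\}\min\Big\{\frac\Gamma{N\varepsilon},\frac1{\sqrt r}\Big\}.
$$

Under Assumption 3.1,

$$
\frac{c\,\Delta}{\log^4(2r)}\ \le\ \mathcal R(k,m)\ \le\ C\,\Delta\,\log(2dN)\sqrt{\log(1/\delta)}.
$$

**Corollary 7.2 (The number of coordinates needed).** In the coordinate model, let

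$$
m^\star=\min\big\{\beta^2k^2,\ \beta\sqrt k\,N\varepsilon,\ (N\varepsilon)^2\big\}.
$$

If $m\ge m^\star$, then $\mathcal R(k,m)=\tilde O(\sqrt k/(N\varepsilon))$. If $m\le m^\star/a$ for some $a\ge1$, then

$$
\mathcal R(k,m)\ge\frac{c\sqrt{\min\{a,k\}}}{\log^4(2r)}\cdot\frac{\sqrt k}{N\varepsilon}.
$$

Both statements are proved in Appendix D. The comparisons below omit logarithms.

**Smooth versus nonsmooth losses.** For $\beta=1$ and $N\varepsilon\ge k^{3/2}$, the risk decreases like $m^{-1/2}$ until $m=k^2$, where it reaches the known-mask rate. For nonsmooth losses with $k\le N\varepsilon$, spare coordinates give no improvement until $m\approx(N\varepsilon)^2/k$.

**Sparse versus dense training.** Take $\beta=1$, $d=2^{18}m$ and $N\varepsilon\ge\sqrt{km}$. Dense training has excess risk about $\sqrt m/(N\varepsilon)$. Every private mask has worst-case excess risk at least about $k^{3/2}/(\sqrt m\,N\varepsilon)$. When $m\ll k^{3/2}$, dense training is better by the factor $k^{3/2}/m$, even on instances with a perfect $k$-sparse model.

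**Low-rank updates.** For $\beta=1$, the rank-$m$ risk is $\sqrt{kp}/(N\varepsilon)$ multiplied by $k\sqrt{p/m}$. Theorem 6.1(b) removes this factor when the rank is unrestricted. So no rank budget $m\ll p$ matches unrestricted training, even against a rank-one comparator.

## 8 Conclusion and Discussion

For convex losses, we have determined up to logarithms how the number of active coordinates trades against private excess risk. Training $k$ known coordinates costs $\sqrt k/(N\varepsilon)$. With smooth losses and enough data, matching this cost without knowing the coordinates takes a mask of about $k^2$.

The results have limits. They concern worst-case empirical risk, so they do not conflict with the experimental gains in [2]. Sparsity is measured from a fixed starting point. Theorem 5.1 allows any private warm-up for choosing the mask, but it does not cover keeping a dense warm-up update in the final model, as TP-TopK does. The Gibbs rule enumerates exponentially many atoms. The TopK rule is efficient given gradients or proximal steps, and in the coordinate model it is optimal up to logarithms for $m\ge(N\varepsilon)^2/k$. The population-risk trade-off and the rank model at small $N$ remain open.

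## Appendix A. Proof for Privacy Analysis

**Proof of Theorem 4.1.** We use four facts about Rényi DP (RDP) of order $\alpha>1$ [20, 21]:

- Gaussian noise of scale $\sigma$ on a query of sensitivity $s$ costs $\alpha s^2/(2\sigma^2)$.
- An $\varepsilon_0$-DP mechanism costs at most $\alpha\varepsilon_0^2/2$.
- Costs add under adaptive composition.
- Cost $x$ implies $(x+\log(1/\delta)/(\alpha-1),\delta)$-DP.

Regard the noisy gradients, the $Z_t$ and the $v_t$ as the transcript. It determines all $y_t$ and $\theta_t$. Each gradient has sensitivity $2/N$, so the gradients cost $2\alpha T/(N\sigma)^2=\alpha\kappa^2/2$ in total.

We have $\|v-\theta_{t-1}\|\le2$ and $W_t\gamma_t^2\le2$. By convexity and smoothness, each record contributes a number in $[0,4\beta/N]$ to $h_t(v)$. In particular,

$$
0\le h_t\le4\beta.\tag{1}
$$

For a fixed transcript, replacing one record changes $H_t$ by at most $4\beta t/N$ at each atom. The $t$-th Gibbs draw is therefore $(8\eta\beta t/N)$-DP. Together these draws cost $32\alpha\eta^2\beta^2S^2/N^2=\alpha\kappa^2/2$. The TopK rule is post-processing.

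The total cost is at most $\alpha\kappa^2$. Taking $\alpha=1+\sqrt{\log(1/\delta)}/\kappa$ gives privacy parameter $\kappa^2+2\kappa\sqrt{\log(1/\delta)}\le\varepsilon$. ∎

## Appendix B. Proofs for Support-Quality Analysis

We use the following form of privacy. If $Y,Y'$ are the outputs of a $(1,\delta')$-DP algorithm on neighboring inputs and $0\le f\le1$, then

$$
\mathbb Ef(Y)\le e\,\mathbb Ef(Y')+\delta'.\tag{2}
$$

Let $g=\lfloor1/\varepsilon\rfloor$, so $1/(2\varepsilon)\le g\le N$. Our datasets contain $g$ identical records for each row of a binary matrix. By group privacy, an $(\varepsilon,\delta)$-DP algorithm is then $(1,eg\delta)$-DP in the rows.

### B.1 Proof of Proposition 5.2

*Step 1: Stable weights on the list.* Let

$$
\lambda=\frac b{48n},\qquad\vartheta=e^{-b/1536},\qquad\psi(z)=e^{-\lambda(z-n/32)_+}.
$$

For a list $J$ and a vector $s$ of column sums, define

$$
u(J,s)_j=\frac{\mathbf 1[j\in J]\,\psi(s_j)}{t+\sum_{l\in J}\psi(s_l)}.
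$$

Every such vector has $\|u\|_1\le1$ and $\|u\|_\infty\le1/t$, hence $\|u\|^2\le1/t$.

Let $X_i$ be row $i$, let $s=\sum_iX_i$, and let $\bar x=s/n$. Put $u=u(J,s)$ and $u^i=u(J,s-X_i)$. Deleting a row multiplies the numerator and the denominator by factors in $[1,e^\lambda]$. Also, $s_j>n/16$ implies $u_j\le\vartheta$. Hence

$$
e^{-\lambda}u_j\le u^i_j\le e^\lambda u_j,\qquad\langle u,\bar x\rangle\le\tfrac1{16}\|u\|_1+K\vartheta.\tag{3}
$$

If $J$ has more than $t/16$ light columns, then $\|u\|_1>1/17$. The probability in question is thus at most $17\,\mathbb E\|u\|_1$.

*Step 2: Resampling a row.* Given the other rows $X_{-i}$, the entries of $X_i$ are independent, with means

$$
\mu^i_j=\frac{b+s_j-X_{ij}}{2b+n-1}.
$$

Let $J^i$ be the output when row $i$ is replaced by a fresh draw from this conditional law. Put $\tilde u^i=u(J^i,s-X_i)$. Given $X_{-i}$, the vector $\tilde u^i$ is independent of $X_i$ and has the same law as $u^i$.

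*Step 3: The case $n>b$.* Given $X_{-i}$ and $J^i$, the variable $\langle\tilde u^i,\mu^i-X_i\rangle$ has mean zero and variance at most $1/(4t)$. Its positive part has expectation at most $1/(4\sqrt t)$. Apply (2) to the positive part, with $X$ and the fresh row fixed, and then average:

$$
\mathbb E\langle u^i,\mu^i-X_i\rangle\le t^{-1/2}+\delta'.\tag{4}
$$

Let $\zeta=b/(2b+n-1)$, so $\zeta\ge b/(3n)=16\lambda$. A direct calculation gives

$$
\frac1n\sum_i(\mu^i_j-X_{ij})=\zeta(1-2\bar x_j).
$$

By (3) and $e^\lambda-1\le2\lambda\le\zeta/8$,

$$
\begin{aligned}
\frac1n\sum_i\langle u^i,\mu^i-X_i\rangle&\ge\zeta\big(\|u\|_1-2\langle u,\bar x\rangle\big)-(e^\lambda-1)\|u\|_1\\
&\ge\zeta\big(\tfrac34\|u\|_1-2K\vartheta\big).
\end{aligned}
$$

With (4), this yields $\mathbb E\|u\|_1\le4(n/b)(t^{-1/2}+\delta')+3K\vartheta$.

*Step 4: The case $n=b$.* Now $\lambda=1/48$ and $\mu^i_j\ge1/3$. Step 2, (2) and (3) give

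$$
\frac{e^{-\lambda}}3\mathbb E\|u\|_1\le\mathbb E\langle u^i,\mu^i\rangle=\mathbb E\langle\tilde u^i,X_i\rangle\le e^{1+\lambda}\,\mathbb E\langle u,X_i\rangle+\delta'.
$$

Average over $i$ and use (3) again. Since $e^{-\lambda}/3-e^{1+\lambda}/16>1/7$, we get $\mathbb E\|u\|_1\le7\delta'+20K\vartheta$.

Multiplying the bounds of Steps 3 and 4 by $17$ proves the proposition. ∎

### B.2 The atoms

Let $K$ be the least power of two with $K\ge4r$, so $K<8r$. Let $\mathcal T=\{1,2,4,\dots,K\}$ and $\Lambda=|\mathcal T|$. Then $\Lambda\ge3$, and $\Lambda$ is within constant factors of $\log(2r)$.

Set $Q=2^{15}K$ in the coordinate model and $Q=\lfloor p/k\rfloor$ in the rank model. By Assumption 3.1, $Q\ge2^{15}K$ in both cases, and $kQ$ is at most $d$ or $p$, respectively. Define

$$
\omega(l)=\frac{2^{-11}}\Lambda+\frac{3l}Q,\qquad\text{so that}\qquad\sum_{t\in\mathcal T}\omega(2t)\le2^{-11}+\frac{12K}Q\le2^{-10}.\tag{5}
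$$

To treat both models together, identify a vector with a diagonal matrix and a set of coordinates with the subspace it spans. For a list of orthogonal projectors $P_1,\dots,P_l$, let $\Pi_j$ project onto the sum of the first $j$ ranges, with $\Pi_0=0$. The *overlap* of the list is $\sum_j\operatorname{tr}(\Pi_{j-1}P_j)$.

**Lemma B.1 (Small overlaps).** Suppose $1+\log M\le2^{-15}\Gamma/\Lambda$. There are rank-$k$ orthogonal projectors $P_1,\dots,P_M$ on $\mathbb R^{kQ}$, diagonal in the coordinate model, such that every list of $l\le2K$ distinct indices has overlap at most $\omega(l)kl$.

*Proof.* We draw the projectors independently and show that the overlap $O$ of a fixed list of length $l$ satisfies

$$
\mathbb Ee^{\chi O}\le e^{3\chi kl^2/Q},\tag{6}
$$

where $\chi=1/2$ in the coordinate model and $\chi=kQ/8$ in the rank model.

In the coordinate model, split $[kQ]$ into $k$ blocks of size $Q$. Each projector selects one uniform coordinate from each block. Then $O$ counts how many of the $kl$ selections repeat an earlier one. Each does so with conditional probability at most $l/Q$. Thus $\mathbb Ee^{O/2}\le(1+(\sqrt e-1)l/Q)^{kl}$, which gives (6).

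In the rank model, draw an orthonormal basis of each range one vector at a time. Each vector $f$ is uniform on the unit sphere of the subspace $H$ orthogonal to the earlier vectors of the same basis. Here $h=\dim H\ge kQ/2$.

A basis vector $f$ of $P_j$ adds $\|\Pi_{j-1}f\|^2$ to $O$. This is at most $\|\Pi'f\|^2$, where $\Pi'$ projects onto the range of $\Pi_H\Pi_{j-1}\Pi_H$, a subspace of $H$ of some dimension $q\le kl$. For every integer $a\ge1$,

$$
\mathbb E\|\Pi'f\|^{2a}=\prod_{i=0}^{a-1}\frac{q+2i}{h+2i}\le h^{-a}\prod_{i=0}^{a-1}(q+2i).
$$

The right side is the $a$-th moment of a chi-squared variable with $q$ degrees of freedom, divided by $h$. Since $\chi\le h/4$, the conditional moment generating function at $\chi$ is at most $(1-2\chi/h)^{-q/2}\le2^{kl/2}$. Multiplying over the $kl$ vectors gives $2^{k^2l^2/2}\le e^{3k^2l^2/8}$, which is (6).

In both models $\chi k\ge\Gamma/16$. By Markov's inequality, a fixed list fails with probability at most $\exp(-2^{-11}\chi kl/\Lambda)\le(eM)^{-l}$. There are at most $M^l$ lists of length $l$, and $\sum_{l\ge1}e^{-l}<1$. ∎

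Fix such a family with $M\ge2K$, padded with zeros to the ambient dimension. Define

$$
v_j=\frac{P_j}{\sqrt k}\in\Theta_k,\qquad\Phi x=\sum_jx_jv_j,\qquad J(A)=\{j:\operatorname{tr}(\Pi_AP_j)\ge k/2\}.
$$

For $w\in\mathbb R^M$, write $w(I)=\sum_{j\in I}w_j$.

**Lemma B.2 (Geometry of masks).**

(i) If $|I|\le t\le K$ and $x\in\mathbb R^M$, then $\|x_I\|_1\le\sqrt t\,\|\Phi x\|+4\omega(2t)\|x\|_1$.

(ii) Every mask $A$ has $|J(A)|<K$.

(iii) If $\theta$ is supported on $A$ and $w\ge0$, then $w([M]\setminus J(A))\le2\sqrt Q\,\|\theta-\Phi w\|$.

*Proof.* (i) Relabel so that $|x_1|\ge|x_2|\ge\cdots$. It suffices to take $I=[t]$. Write $\omega=\omega(2t)$ and $c_j=\operatorname{tr}(\Pi_{\min\{j-1,t\}}P_j)$.

For $j\le t$, Lemma B.1 gives $\sum_{l\le j}c_l\le\omega kj$. For $j>t$, split $\{t+1,\dots,j\}$ into at most $j/t$ blocks of size at most $t$. Appending one block $I'$ to the list $1,\dots,t$ shows that

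$$
\sum_{l\le t}c_l+\sum_{l\in I'}c_l\le2\omega kt.
$$

Hence $\sum_{l\le j}c_l\le2\omega kj$ for all $j$. Summation by parts gives $\sum_jc_j|x_j|\le2\omega k\|x\|_1$.

The projectors $E_l=\Pi_l-\Pi_{l-1}$ are mutually orthogonal and have rank at most $k$. So $Y=\sum_{l\le t}\operatorname{sign}(x_l)E_l$ has $\|Y\|\le\sqrt{kt}$. All the traces $\operatorname{tr}(E_lP_j)$ are nonnegative. For $j\le t$,

$$
\operatorname{tr}(E_jP_j)=k-c_j,\qquad\sum_{l<j}\operatorname{tr}(E_lP_j)=c_j,\qquad\operatorname{tr}(E_lP_j)=0\quad(l>j).
$$

For $j>t$, we have $\sum_{l\le t}\operatorname{tr}(E_lP_j)=c_j$. Therefore

$$
k\sqrt t\,\|\Phi x\|\ge\sum_jx_j\operatorname{tr}(YP_j)\ge k\|x_{[t]}\|_1-2\sum_jc_j|x_j|,
$$

which proves (i).

(ii) Suppose, after relabeling, that $1,\dots,K\in J(A)$. Let the columns of $F_j$ be an orthonormal basis of the range of $P_j$. Split $F=[F_1,\dots,F_K]$ as $F'+F''$, with blocks $E_jF_j$ and $\Pi_{j-1}F_j$.

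The blocks of $F'$ are contractions with orthogonal ranges, so $\|F'\|_{\rm op}\le1$. Also, $\|F''\|^2$ is the overlap, which is at most $2^{-10}kK$ by (5). Using $m\le kK/4$,

$$
\sqrt{kK/2}\le\|\Pi_AF\|\le\sqrt m+2^{-5}\sqrt{kK}\le\tfrac{17}{32}\sqrt{kK},
$$

a contradiction.

(iii) The matrix $(I-\Pi_A)\Phi w=(I-\Pi_A)(\Phi w-\theta)$ has trace at least $\frac{\sqrt k}2w([M]\setminus J(A))$. Its rank is at most $kQ$, so its trace is at most $\sqrt{kQ}\,\|\Phi w-\theta\|$. ∎

### B.3 Proof of Theorem 5.1

*Step 1: Parameters.* For a small absolute constant $c_1$, set

$$
b=\lfloor c_1\Lambda B\rfloor,\qquad M=3K^{b\Lambda},\qquad\nu=\frac{2^{-11}b}\Lambda,
$$

$$
n_t=b\Big\lceil\frac{2^{-11}\sqrt t}\Lambda\Big\rceil\quad(t\in\mathcal T),\qquad n_*=\sum_{t\in\mathcal T}n_t.
$$

Since $\Lambda^2\le C\sqrt K$,

$$
n_t\ge\nu\sqrt t,\qquad n_*\le b\Lambda+4\nu\sqrt K\le C\nu\sqrt r.\tag{7}
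$$

Choose $c_1$ so that $b\le2^{-16}\Gamma/\Lambda^3$ and $gn_*\le N$. The two terms defining $B$ make this possible. Then choose $C_0$ so that $b\ge C_1\Lambda$, for a large constant $C_1$ fixed in Step 3. It follows that $\nu\ge cB$. Also $1+\log M\le2b\Lambda^2$, so Lemma B.1 applies.

*Step 2: The dataset.* Define the Huber function

$$
\varphi_\beta(z)=\begin{cases}\beta z^2/2,&0\le z\le1/\beta,\\ z-1/(2\beta),&z>1/\beta,\end{cases}
$$

with $\varphi_\infty(z)=z$. It is convex and increasing, and

$$
\varphi_\beta(z)\ge\tfrac z2\min\{1,\beta z\}.\tag{8}
$$

For $x\in\{0,1\}^M$, let $\mathcal C_x=\operatorname{conv}\{v_j:x_j=0\}$, with $\mathcal C_x=\{0\}$ for the all-ones row. Put

$$
\ell_x(\theta)=\varphi_\beta(\operatorname{dist}(\theta,\mathcal C_x)).
$$

This is the distance to a convex set or its Moreau envelope. It is therefore convex, $1$-Lipschitz and $\beta$-smooth.

For each $t\in\mathcal T$, draw an independent $b$-Beta matrix $X^t$ with $n_t$ rows. The dataset has $g$ copies of $\ell_x$ for each row $x$ of each matrix. The remaining records are copies of $\ell_{\mathbf 0}$, the loss of the all-zero row.

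*Step 3: A good event.* Consider two properties.

- **(G1)** Some column is zero in every $X^t$.
- **(G2)** For every $t\in\mathcal T$, at most $t/16$ columns in $J(A)$ are light in $X^t$.

A given column of $X^t$ is zero with probability

$$
\mathbb E(1-\pi)^{n_t}=\prod_{l=0}^{b-1}\frac{b+l}{b+n_t+l}\ge(1+n_t/b)^{-b}\ge K^{-b}.
$$

So (G1) fails with probability at most $e^{-3}$.

For (G2), apply Proposition 5.2 to each $X^t$, with the other matrices fixed and $\delta'=eg\delta$. Lemma B.2(ii) bounds the list size. If $n_t>b$, then $n_t/(b\sqrt t)\le2^{-10}/\Lambda$. So (G2) fails with probability at most

$$
68\cdot2^{-10}+\frac{119\,eN\delta}b+340\Lambda Ke^{-b/1536}.
$$

Since $K\le2^\Lambda$, this is below $1/4$ when $C_1$ is large.

Hence some realization of the matrices satisfies (G1) and has (G2) with probability at least $1/2$ over the algorithm. Fix this realization. By (G1), all its losses vanish at one atom, and every hull that occurs lies in $\mathcal C_{\mathbf 0}$.

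From now on assume (G2), and let $\theta$ be any point supported on $A$. Choose a probability vector $w$ such that $\Phi w$ is the point of $\mathcal C_{\mathbf 0}$ nearest to $\theta$. Let $\tau=\|\theta-\Phi w\|$.

*Step 4: Points far from the full hull.* Suppose $\tau\ge1/(8\sqrt Q)$. Every record has loss at least $\varphi_\beta(\tau)$. By (8) and $Q\ge r$,

$$
L_D(\theta)\ge c\,\frac{\sqrt r}Q\min\Big\{1,\frac\beta{\sqrt r}\Big\}.
$$

In the coordinate model, $\sqrt r/Q\ge c/\sqrt r$. In the rank model, $\sqrt r/Q\ge k\sqrt r/p\ge kp/(N\varepsilon)$ by Assumption 3.1. Both are at least $cB/(N\varepsilon)$, as required.

*Step 5: Much of the weight is often rejected.* Now suppose $\tau<1/(8\sqrt Q)$. Lemma B.2(iii) gives $w(J(A))\ge3/4$.

Sort $J(A)$ by decreasing weight. For $t\in\mathcal T$, let $I_t$ contain the indices whose positions lie in $(t/2,t]$. These sets partition $J(A)$.

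By (G2), the index in $I_1$ is not light in $X^1$. If $t\ge2$ and $I_t$ is nonempty, then $|I_{t/2}|\ge t/4$. Each weight in $I_t$ is then at most $4w(I_{t/2})/t$. By (G2), the indices of $I_t$ that are light in $X^t$ carry weight at most $w(I_{t/2})/4$.

Summing over $t$, weight at least $1/2$ lies on indices that are not light at their own scale. Thus

$$
\sum_{t\in\mathcal T}\frac1{n_t}\sum_{\text{rows }x\text{ of }X^t}\ \sum_{j\in I_t}w_jx_j\ \ge\ \frac1{64}.\tag{9}
$$

*Step 6: Rejected weight forces distance.* For a row $x$, let $\rho_x=\operatorname{dist}(\theta,\mathcal C_x)\ge\tau$. Write the nearest point of $\mathcal C_x$ as $\Phi w^x$, where $w^x$ is a probability vector vanishing wherever $x_j=1$. Then $\|\Phi(w-w^x)\|\le2\rho_x$ and $\|w-w^x\|_1\le2$. By Lemma B.2(i),

$$
\sum_{j\in I_t}w_jx_j\le\|(w-w^x)_{I_t}\|_1\le2\sqrt t\,\rho_x+8\omega(2t).
$$

Insert this in (9), and use (5) and (7). Summing over all $n_*$ rows,

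$$
\frac1{64}\le\frac2\nu\sum_x\rho_x+\frac1{128},\qquad\text{so}\qquad\sum_x\rho_x\ge\frac\nu{256}.
$$

Finally, Jensen's inequality, (8) and (7) give

$$
L_D(\theta)\ge\frac{gn_*}N\,\varphi_\beta\Big(\frac\nu{256n_*}\Big)\ge\frac{g\nu}{512N}\min\Big\{1,\frac{\beta\nu}{256n_*}\Big\}\ge\frac{cB}{N\varepsilon}\min\Big\{1,\frac\beta{\sqrt r}\Big\}.\qquad∎
$$

### B.4 Proof of Proposition 5.3

The set $\Theta_k$ contains the unit ball of a $\Gamma$-dimensional subspace: the first $k$ coordinates, or the first $k$ rows. We use linear losses on this subspace and pad the dataset with zero losses. Let $\theta$ be the projection of the output onto the subspace, and let $\delta'=eg\delta$.

*Case $\Gamma\ge576$.* Let $n=\min\{\lfloor\sqrt\Gamma/24\rfloor,\lfloor N/g\rfloor\}\ge1$. Draw a $1$-Beta matrix with $n$ rows and $\Gamma$ columns, and let $\bar x$ be its average row. For each row $x$, use $g$ copies of the loss $-\langle\theta,2x-\mathbf 1\rangle/\sqrt\Gamma$.

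Since $\mathbb E[\pi\mid X]=(n\bar x+\mathbf 1)/(n+2)$,

$$
\mathbb E\langle\theta,2\bar x-\mathbf 1\rangle=\frac{n+2}n\sum_i\mathbb E\langle\theta,X_i-\pi\rangle.
$$

If the algorithm is run with row $i$ resampled given $\pi$, the inner product with $X_i-\pi$ has mean zero and variance at most $1/4$. Applying (2) to its positive part, divided by $\sqrt\Gamma$, bounds each summand by $1+\delta'\sqrt\Gamma$. The left side is therefore at most $3n(1+\delta'\sqrt\Gamma)\le\sqrt\Gamma/4$.

By Jensen's inequality, $\mathbb E\|2\bar x-\mathbf 1\|\ge\mathbb E\|2\pi-\mathbf 1\|_1/\sqrt\Gamma=\sqrt\Gamma/2$. The expected excess risk is thus at least $gn/(4N)$, which has the required order.

*Case $\Gamma<576$.* Let $z$ be the first coordinate of $\theta$. Use $g$ copies of the loss $z$, or $g$ copies of $-z$. By (2), either $z\ge0$ on the first dataset or $z<0$ on the second has probability at least $(1-\delta')/(1+e)\ge1/4$. On that dataset the expected excess risk is at least $g/(4N)\ge1/(8N\varepsilon)$. ∎

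## Appendix C. Proof for Convergence Analysis

**Proof of Theorem 6.1.** Fix $u\in\mathcal V$. Write $L=L_D$, $G=\operatorname{gw}(\mathcal V)$ and $\nabla_t=\nabla L(\theta_{t-1})$.

*Step 1: Reduction to scores.* Define

$$
f_t(v)=W_tL\big((1-\gamma_t)\theta_{t-1}+\gamma_tv\big)-W_{t-1}L(\theta_{t-1}).
$$

Then $\sum_tf_t(v_t)=W_TL(\theta_T)$. Convexity gives $f_t(u)\le tL(u)$. Up to a term independent of $v$, $f_t(v)$ equals $t\langle\nabla_t,v\rangle+h_t(v)$. Hence

$$
W_T\big(L(\theta_T)-L(u)\big)\le\sum_t\big[t\langle\nabla_t,v_t-u\rangle+h_t(v_t)-h_t(u)\big].\tag{10}
$$

*Step 2: A potential for the Gibbs rule.* Let $F_t(v)=\langle y_t,v\rangle+H_t(v)$. For $F:\mathcal V\to\mathbb R$, put

$$
\Psi_z(F)=-\frac1\eta\log\sum_{v\in\mathcal V}e^{-\eta(F(v)+\sigma S\langle z,v\rangle)},\qquad\Psi(F)=\mathbb E_Z\Psi_Z(F).
$$

Given $F_{t-1}$, $F_t$ and $Z_t=z$, Jensen's inequality over the draw of $v_t$ gives

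$$
\Psi_z(F_t)-\Psi_z(F_{t-1})=\frac1\eta\log\mathbb E\,e^{\eta(F_t-F_{t-1})(v_t)}\ge\mathbb E\,(F_t-F_{t-1})(v_t).
$$

The vector $Z_t$ is independent of $(F_{t-1},F_t)$, so we may average over it and telescope. Keeping only the term $v=u$ gives $\Psi(F_T)\le F_T(u)$. Bounding the sum by $|\mathcal V|$ times its largest term gives $\Psi(0)\ge-\sigma SG-\eta^{-1}\log|\mathcal V|$. Therefore

$$
\mathbb E\sum_t\big[t\langle\nabla_t+\xi_t,v_t-u\rangle+h_t(v_t)-h_t(u)\big]\le\sigma SG+\frac{\log|\mathcal V|}\eta.\tag{11}
$$

*Step 3: Removing the gradient noise.* Given the first $t-1$ rounds, $v_t$ depends on $(\xi_t,Z_t)$ only through

$$
U=t\xi_t+\sigma SZ_t\sim\mathcal N\big(0,\sigma^2(t^2+S^2)I\big).
$$

Since $\mathbb E[t\xi_t\mid U]=\frac{t^2}{t^2+S^2}U$,

$$
-\mathbb E\langle t\xi_t,v_t\rangle=\frac{t^2}{t^2+S^2}\,\mathbb E\langle-U,v_t\rangle\le\frac{\sigma t^2G}S.
$$

These bounds sum to $\sigma SG$, and $\mathbb E\langle\xi_t,u\rangle=0$. Combining this with (10) and (11),

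$$
\mathbb EL(\theta_T)-L(u)\le\frac{2\sigma SG+\eta^{-1}\log|\mathcal V|}{W_T}.
$$

Now use $S/W_T\le2/\sqrt{3T}$ and substitute $\sigma$ and $\eta$. This proves (a).

*Step 4: The TopK rule.* Take $F_t(v)=\langle y_t,v\rangle$ and $\Psi_z(F)=\min_v\{F(v)+\sigma S\langle z,v\rangle\}$. Evaluating the earlier objective at $v_t$ gives $\Psi_z(F_t)-\Psi_z(F_{t-1})\ge(F_t-F_{t-1})(v_t)$. So (11) holds without the terms in $h_t$ and $\log|\mathcal V|$. Step 3 is unchanged. By (1), the curvature terms in (10) add at most $4\beta T/W_T=8\beta/(T+1)$. This proves (b).

*Step 5: Nonsmooth losses.* The envelope $\min_z\{\ell(z)+\frac{\beta'}2\|\theta-z\|^2\}$ is convex, $1$-Lipschitz and $\beta'$-smooth. It lies between $\ell-1/(2\beta')$ and $\ell$. It is computed record by record, so privacy is preserved. By (b), we may take $E=8\beta'/(T+1)+1/(2\beta')$. Setting $\beta'=\sqrt{T+1}/4$ proves (c). ∎

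## Appendix D. Proofs for the Minimax Trade-Off

**Proof of Theorem 7.1.** Write $\Delta=\Delta_1+\Delta_2$ for the two summands.

*Step 1: Widths and nets.* In the coordinate model,

$$
\operatorname{gw}(\Theta_k)\le\sqrt k\,\mathbb E\|Z\|_\infty\le\sqrt{2k\log(2d)},
$$

and $\Theta_k$ has a $(1/N)$-net of size at most $(3dN)^k$.

In the rank model, $\operatorname{gw}(\Theta_k)\le\sqrt k\,\mathbb E\|Z\|_{\rm op}\le2\sqrt{kp}$. Each element of $\Theta_k$ is a product of a $p\times k$ matrix of operator norm at most $1$ and a $k\times p$ matrix of Frobenius norm at most $1$. Taking $1/(2N)$-nets of these two balls gives a $(1/N)$-net of size at most $(5N)^{2kp}$.

In both models we obtain a net $\mathcal V\subseteq\Theta_k$ with $\log|\mathcal V|\le C\Gamma\log(2dN)$. Passing to it costs at most $1/N\le\Delta_1$.

*Step 2: Upper bound.* The output $0$ has excess risk at most $1$, so assume $\Delta_1=\sqrt\Gamma/(N\varepsilon)$. Expanding the product,

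$$
\Delta_2=\min\Big\{\frac{\beta\Gamma}{\sqrt r\,N\varepsilon},\ \frac\beta r,\ \frac1{\sqrt r},\ \frac\Gamma{N\varepsilon}\Big\}.
$$

Since $T\ge r/2$, parts (a), (b) and (c) of Theorem 6.1 give the first three branches.

For the fourth, draw $v\in\mathcal V$ with probability proportional to $\exp(-N\varepsilon L_D(v)/4)$. This is $\varepsilon$-DP, because $L_D(v)-L_D(0)$ has sensitivity $2/N$. Its expected excess risk over the net is at most $4\log|\mathcal V|/(N\varepsilon)$.

*Step 3: Lower bound.* Proposition 5.3 gives $\mathcal R\ge c\Delta_1$. By the definition of $B$,

$$
\frac{\Delta_2}{\log^4(2r)}\le C\min\Big\{1,\frac\beta{\sqrt r}\Big\}\frac B{N\varepsilon}.
$$

If $B<C_0$, the right side is at most $C\Delta_1$. Otherwise, apply Theorem 5.1 to the support or column space of the output, which is private by post-processing. On the resulting dataset the excess risk is always nonnegative, so the right side is at most $C\mathcal R$. ∎

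**Proof of Corollary 7.2.** In the coordinate model,

$$
\frac{\Delta_2}{\sqrt k/(N\varepsilon)}=\min\Big\{\frac{\beta k}{\sqrt m},\ \frac{\beta\sqrt k\,N\varepsilon}m,\ \frac{N\varepsilon}{\sqrt m},\ \sqrt k\Big\}.
$$

If $m\ge m^\star$, one of the first three entries is at most $1$. If $m\le m^\star/a$, each of them is at least $\sqrt a$. Apply Theorem 7.1. ∎
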